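# Choosing between two root-n estimators of mutual information can force a nearly cube-root rate

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Least-squares mutual information (LSMI) fits a density ratio, and a fitted ratio can be cross-validated. A general estimator of mutual information (MI) returns only a number. We ask whether one can choose among such estimators without paying the cost of estimating the ratio.

**Results:** We study Shannon and squared-loss MI with arbitrary unknown marginals and a density ratio bounded away from zero and infinity. We construct two symmetric convex ratio models, each admitting an estimator with error $O(n^{-1/2})$. On their union, every estimator has worst-case error at least $cn^{-1/3}(\log n)^{-6}$ for infinitely many $n$. The exponent is exact: hold-out selection of the ratio attains $O(n^{-1/3})$ on any finite union of symmetric convex root-$n$ models. We also show that, without smoothness assumptions, no rule for choosing $k$ in the nearest neighbor estimator uniformly approaches the error of the best $k$.

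**Conclusion:** Model selection for MI can cost a power of the sample size. In the worst case over these root-$n$ models, validating the density ratio is optimal up to a logarithmic factor.

## Background

Suzuki, Sugiyama, Kanamori and Sese [1] proposed LSMI for ranking groups of stimuli by their association with gene functions. They compared it with the $k$-nearest neighbor (KNN) estimator [2], which also avoids density estimation. Their argument against KNN was that it lacks a model selection method. This leaves open whether such a method had merely not been found. More generally, if each of two models has an accurate MI estimator, can the data be used to obtain one estimator that is accurate on both?

The theory of smooth functionals suggests that they can. Quadratic and entropy-type functionals can be estimated at the root-$n$ rate even when the squared error of function estimation is much larger [3,4]. For quadratic functionals over the usual smoothness scales, not knowing the model costs nothing in the root-$n$ regime and only a logarithmic factor outside it [5-8].

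In this paper, we show that this behavior does not extend to general convex models, and we determine the worst exponent that replaces $1/2$. The main result is a pair of root-$n$ models whose union has a nearly cube-root rate. Both root-$n$ estimators work for all marginals, whereas the lower bound holds even when the marginals are known. We then give a matching upper bound and treat the choice of $k$ in KNN.

## Results

### Approach – MI estimation over ratio models

We observe $n$ independent pairs from a law $P$ on a product of two Euclidean domains. Let $\mu,\nu$ be its marginals, $Q=\mu\times\nu$, and $w=dP/dQ$. Fix $f\in C^3(0,\infty)$ with $f(1)=0$ and $f''>0$, and put

$$I_f(P)=\int f(w)\,dQ .$$

The choice $f(u)=(u-1)^2$ gives the squared-loss MI of [1], and $f(u)=u\log u$ gives Shannon MI.

A ratio must integrate to one in each variable. We therefore use the centering operator

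$$\Pi g(x,y)=g(x,y)-\int g(x,y')\,d\nu(y')-\int g(x',y)\,d\mu(x')+\int g\,dQ .$$

This is an orthogonal projection in $L_2(Q)$, and $\Pi w=w-1$.

Fix $B\ge1$ and $0<b\le1/2$. A *model* is a convex set $G=-G$ of measurable functions bounded by $B$. For measurability, we assume that $G$ has a countable subset from which all its members are obtained as pointwise limits. Hölder balls and balls of reproducing kernel Hilbert spaces with bounded continuous kernels are examples. The laws described by $G$ are

$$\mathcal P(G)=\{(1+\Pi g)\,\mu\times\nu:\ g\in G,\ \mu,\nu\text{ arbitrary},\ 1+\Pi g\ge b\}.$$

Their ratios take values in $W=[b,1+4B]$. The minimax error over a family $\mathcal P$ is

$$R_n(\mathcal P)=\inf_{\hat I}\ \sup_{P\in\mathcal P}E|\hat I-I_f(P)| .$$

Any rule that selects or combines estimators is itself an estimator. A lower bound for a union of models therefore applies to all such rules.

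### Selection between two root-n models

**Theorem 1.** *For every $f$ as above, there are models $G^0,G^1$ on $[0,1)^2$, bounded by $1/8$, and constants $C,c>0$ with the following properties.*

*(a) For $s=0,1$ and all $n$,*
$$R_n(\mathcal P(G^s))\le Cn^{-1/2}.$$

*(b) For infinitely many $n$,*
$$R_n\big(\mathcal P(G^0)\cup\mathcal P(G^1)\big)\ge c\,n^{-1/3}(\log n)^{-6}.$$
*This remains true if both marginals are known to be uniform.*

### Selection through the density ratio

**Theorem 2.** *Let $0<\alpha\le1/2$. Suppose that models $G_1,\dots,G_L$ satisfy $R_n(\mathcal P(G_l))\le C_0n^{-\alpha}$ for all $n$ and $l$. Then*

$$R_n\Big(\bigcup_l\mathcal P(G_l)\Big)\le C\Big(n^{-\alpha/(2-\alpha)}+\frac{\log L}{n}\Big),$$

*where $C$ depends only on $f,b,B,C_0,\alpha$. The bound is attained by selecting a ratio with a hold-out least-squares criterion and applying a first-order correction.*

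For $\alpha=1/2$ the rate is $n^{-1/3}$, so the exponent in Theorem 1 cannot be lowered.

### Selection of the number of neighbors

Let $I$ be Shannon MI and $\hat I_k$ the KNN estimator, whose definition is recalled in the Methods section. Let $\mathcal U$ consist of all laws on the unit square with uniform marginals and $1/2\le w\le3/2$.

**Theorem 3.** *There is $c>0$ such that, for all large $n$ and every estimator $\hat I$,*

$$\sup_{P\in\mathcal U}\Big[E|\hat I-I(P)|-\min_kE|\hat I_k-I(P)|\Big]\ge c .$$

## Discussion

The models of Theorem 1 spread dependence over many spatial scales. Within either model, the dependence at scales too fine to observe is almost determined by the dependence at observable scales. This relation survives convex combinations and arbitrary changes of the marginals, and it permits root-$n$ estimation by extrapolation. The two models agree at the observable scales but extrapolate differently. The data cannot tell which extrapolation is right.

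A validation score does not extrapolate. Its expectation is at most the true MI, so among $L$ fixed candidate ratios one can simply take the largest score. Table 1 compares these situations.

**Table 1: Cost of selection with bounded density ratios.**

| Candidates | Error when the right candidate is known | Worst-case error when it is not |
|---|---|---|
| Validation scores of $L$ fixed ratios | $r$ | $r+O(\sqrt{\log(2L)/n})$ |
| KNN with different $k$, over $\mathcal U$ | $r$ | at least $r+c$ |
| Two symmetric convex root-$n$ models | $O(n^{-1/2})$ | $n^{-1/3}$, up to logarithms |

The models in Theorem 1 are obtained by a random construction and are not standard smoothness classes. The lower bound holds along a sequence of sample sizes and leaves a logarithmic gap. We do not prove that Theorem 2 is sharp for $\alpha<1/2$, and we make no claim about computation.

## Conclusion

Accurate MI estimators for separate convex models cannot always be combined into a comparably accurate estimator. For symmetric convex models with bounded ratios, the worst effect of not knowing the model is to change the exponent from $1/2$ to $1/3$. Least-squares validation of the ratio always attains the latter exponent.

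## Methods

Unmarked norms and inner products of functions are those of $L_2(Q)$, and $z=(x,y)$. Constants $C,c$ depend only on $f,b,B$, and on $C_0,\alpha$ in the proof of Theorem 2. In proving Theorems 1 and 2 we rescale $f$ so that $f''\le1$ on $W$.

Each estimator has a bounded number of steps, and each step uses a fresh batch of $O(n)$ observations. This affects only constants. Pairing $x$ from one observation with $y$ from another gives a draw from $Q$.

### Hold-out selection and first-order correction

**Lemma 1.** *Let $w$ take values in $W$, and let $\mathcal T$ be a finite set of functions bounded by $1+4B$. There is a $W$-valued estimator with*

$$E\|\hat w-w\|^2\le C\min_{g\in\mathcal T}\|\Pi(g-w)\|^2+C\frac{\log(2|\mathcal T|)}{n}.$$

*Proof.* Put

$$\Delta g(x,x';y,y')=g(x,y)-g(x,y')-g(x',y)+g(x',y').$$

We have $\Delta g=\Delta\Pi g$, and $E(\Delta g)^2=4\|\Pi g\|^2$ when the four arguments are independent. On a block of four observations define

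$$\mathcal L_g=\tfrac14\Delta g(X_1,X_2;Y_3,Y_4)^2-\Delta g(X_1,X_2;Y_1,Y_2).$$

Its mean is $\|\Pi g\|^2-2\langle\Pi g,w-1\rangle$. Up to an additive constant, this is twice the LSMI criterion of $1+\Pi g$. Hence

$$E(\mathcal L_g-\mathcal L_w)=\|\Pi(g-w)\|^2,\qquad E(\mathcal L_g-\mathcal L_w)^2\le C\|\Pi(g-w)\|^2,$$

where the inequality uses boundedness of $g$ and $w$.

Average over $n$ blocks. By Bernstein's inequality, with probability at least $1-e^{-u}$, every average of $\mathcal L_g-\mathcal L_w$ differs from its mean by at most

$$\tfrac12\|\Pi(g-w)\|^2+C(\log(2|\mathcal T|)+u)/n .$$

Integrating over $u$ gives the asserted bound for $1+\Pi\hat g$, where $\hat g$ minimizes the average loss. Replacing the marginals in $\Pi\hat g$ by independent empirical marginals adds $O(1/n)$ to the mean squared error. Finally, truncate to $W$. ∎

To estimate $\int\Phi(z,w(z))\,dQ$ from a given $\hat w$, draw $Z\sim P$ and $Z'\sim Q$ and average $n$ independent copies of

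$$\Phi(Z',\hat w(Z'))-\hat w(Z')\,\partial_u\Phi(Z',\hat w(Z'))+\partial_u\Phi(Z,\hat w(Z)).$$

We call this the *one-step estimate*. If $\Phi$ and $\partial_u\Phi$ are bounded, Taylor's formula bounds its mean absolute error by

$$\frac C{\sqrt n}+\frac12\int(w-\hat w)^2\sup_{u\text{ between }w,\hat w}|\partial_u^2\Phi(z,u)|\,dQ. \tag{1}$$

For $\Phi=f$, this is the variational estimate of [9] evaluated on held-out data, and convexity shows that its mean is at most $I_f(P)$. Hoeffding's inequality then gives the first row of Table 1.

### Construction of the two models

Let $J_0=0$, let $J_1$ be a sufficiently large even integer, and put

$$J_{m+1}=4^{J_m},\qquad K_m=2^{J_m},\qquad a_m=K_m^{-1/4}J_m^{-3}\qquad(m\ge1).$$

When $m$ is fixed we drop the subscript and write $\ell=J_{m-1}$ and $\sigma=a/J$. Thus $4^\ell\le J$.

A *level-$j$ square* is a dyadic square of side $2^{-j}$, and a *level-$j$ function* is constant on such squares. For $s\in\{0,1\}$, let $\mathcal D^s$ consist of all squares of levels $J/2,\dots,J-1+s$. Take independent uniform signs $\xi_{ic}$, for $1\le i\le2^K$ and $c\in\mathcal D^1$. Define

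$$g_i^s=\sigma\sum_{c\in\mathcal D^s}\xi_{ic}1_c,\qquad G_m^s=\operatorname{conv}\{\pm g_i^s:i\le2^K\},\qquad G^s=\sum_{m\ge1}G_m^s .$$

The functions $g_i^0$ and $g_i^1$ differ only at level $J$, and $|g_i^s|\le a$. For large $J_1$, each $G^s$ is symmetric, convex, compact in the uniform norm and bounded by $1/8$. Moreover,

$$\sum_{m'>m}a_{m'}\le2a_{m+1}\le K^{-5}. \tag{2}$$

We will fix the signs so that Lemmas 3 and 4 below both hold.

### An extrapolating quadratic form

Let $V$ be spanned by the level-$\ell$ functions and the level-$J$ functions that depend on only one variable. Then $\dim V\le3K$.

Let $\omega$ give positive mass to every level-$J$ square, with total mass at most one. We write $L_2(\omega)$ for the level-$J$ functions with the corresponding inner product.

**Lemma 2.** *For each $s$, $\omega$ and $t>0$, there is a self-adjoint operator $A$ on $L_2(\omega)$, independent of the signs, such that*

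$$A=\mathrm{Id}\text{ on }V,\qquad\|A\|_{\rm op}\le6J^2,\qquad\operatorname{rank}A\le3K+J/t .$$

*The matrix $M_{cc'}=\langle1_c,(A-\mathrm{Id})1_{c'}\rangle_\omega$, indexed by $\mathcal D^s$, satisfies*

$$|\operatorname{tr}M|\le20J^2Kt,\qquad\|M\|_{\rm op}\le5J^2t,\qquad\|M\|_F^2\le10J^3t .$$

*Proof.* Call $c\in\mathcal D^s$ heavy if $\omega(c)>t$, and light otherwise. Let $\eta$ be the number of minimal heavy squares. These are disjoint, and there are at most $J\eta$ heavy squares in all.

A maximal light square has level $J/2$ or has a heavy parent. There are therefore at most $K+4J\eta$ of them. Summing over levels gives

$$\sum_{c\text{ light}}\omega(c)\le Jt(K+4J\eta). \tag{3}$$

Let $\varphi_c$ be the projection of $1_c$ onto $V^\perp$, and put $\Gamma=\sum_c\varphi_c\otimes\varphi_c$. Denote its decreasing eigenvalues by $\lambda_l$ and its orthonormal eigenvectors by $\psi_l$. Let $d$ be the number of eigenvalues exceeding $t$, and put $T=\sum_{l>d}\lambda_l$. Since $\operatorname{tr}\Gamma\le J$, we have $d\le J/t$ and $T\le J$.

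The heavy squares contribute an operator of rank at most $J\eta$. Weyl's inequality and (3) therefore give

$$T\le tJ\eta+Jt(K+4J\eta)\le5J^2t\eta+JtK .$$

If a nonzero $\varphi\in V^\perp$ is a linear combination of the indicators of minimal heavy squares, then

$$\langle\varphi,\Gamma\varphi\rangle_\omega=\sum_c\langle\varphi,1_c\rangle_\omega^2>t\|\varphi\|_\omega^2 .$$

Thus $d\ge\eta-3K$, and consequently

$$\tau:=\frac{T}{d+4K}\le5J^2t .$$

With $P_V$ the projection onto $V$, define

$$A=P_V+\sum_{l\le d}\Big(1+\frac\tau{\lambda_l}\Big)\psi_l\otimes\psi_l .$$

The claims about $A$ follow. Apart from zeros, the eigenvalues of $M$ are those of $(A-\mathrm{Id})\Gamma$: the value $\tau$ repeated $d$ times, and $-\lambda_l$ for $l>d$. Their sum is $-4K\tau$. Each has modulus at most $5J^2t$, and their moduli sum to at most $2T\le2J$. This proves the claims about $M$. ∎

The weights $\tau/\lambda_l$ compensate for the discarded eigenvalues on average over the signs. We next show that they do so on the entire convex hull. Consider sample sizes in the range

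$$KJ^{12}=a^{-4}\le n\le K^5,\qquad\text{and put }t=J^9/n. \tag{4}$$

An *add-one histogram* gives the $K$ dyadic intervals masses $(N_j+1)/(n+K)$, where the nonnegative integers $N_j$ sum to $n$. Fix a $1/n$-net $W_n\subset W$ with $O(n)$ points. Let $\Omega_n$ consist of all measures

$$\omega=f''(v)\,\hat\mu\times\hat\nu,$$

where $\hat\mu,\hat\nu$ are add-one histograms and $v$ is a $W_n$-valued level-$\ell$ function. The product structure gives

$$|\Omega_n|\le(n+1)^{2K}(Cn)^J\le e^{CKJ}.$$

**Lemma 3.** *With probability tending to one as $J\to\infty$, the following holds simultaneously for both $s$, all $n$ in (4), all $\omega\in\Omega_n$ and all $h\in G_m^s+V$:*

$$\big|\langle h,Ah\rangle_\omega-\|h\|_\omega^2\big|\le Cn^{-1/2}.$$

*Proof.* The Hanson–Wright inequality [10] states that a vector $\xi$ of independent uniform signs and a fixed matrix $M$ satisfy

$$|\xi^\top M\xi-\operatorname{tr}M|\le C(\|M\|_F\sqrt u+\|M\|_{\rm op}u)$$

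with probability at least $1-2e^{-u}$. Applied to an off-diagonal block matrix, it gives the same bound for $|\xi^\top M\xi'|$ when $\xi'$ is an independent copy.

Take $u$ to be a sufficiently large multiple of $KJ$, and use a union bound over $s,n,\omega$ and the $4^K$ pairs $(i,i')$. Lemma 2 yields

$$|\langle g_i^s,(A-\mathrm{Id})g_{i'}^s\rangle_\omega|\le Ca^2\big(\sqrt{Kt}+JKt\big).$$

Since $Kt\le J^{-3}$ and $a^2\sqrt K=J^{-6}$, the right side is at most $CJ^{-3/2}n^{-1/2}$. Bilinearity extends the bound to $G_m^s$. Adding an element of $V$ has no effect, because $A-\mathrm{Id}$ is self-adjoint and vanishes on $V$. ∎

### Indistinguishability of the two models

In this subsection $Q$ is uniform. Put

$$P_i^s=(1+\Pi g_i^s)Q,\qquad N=\Big\lfloor\frac{K}{10a^2}\Big\rfloor,\qquad\bar P^s=2^{-K}\sum_i(P_i^s)^{\otimes N},\qquad D=f''(1)\sigma^2 .$$

**Lemma 4.** *For large $J$ there are numbers $I_0,I_1$ with $I_1-I_0\ge0.4D$ such that, with probability tending to one,*

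*(i) the total variation distance between $\bar P^0$ and $\bar P^1$ is at most $0.1$;*

*(ii) for each $s$, at least nine tenths of the indices $i$ satisfy $|I_f(P_i^s)-I_s|\le0.1D$.*

*Proof.* The likelihood ratio of $(P_i^s)^{\otimes N}$ to $Q^{\otimes N}$ has squared norm

$$(1+\|\Pi g_i^s\|^2)^N\le e^{K/10}.$$

These likelihood ratios are independent over $i$. Their average therefore has mean squared distance at most $2^{-K}e^{K/10}$ from its expectation over the signs. It suffices to compare the two expected mixtures.

Condition on the signs below level $J$, and write $w_0=1+\Pi g_i^0\ge1/2$. Let $\zeta,\zeta'$ be independent level-$J$ sign functions. The chi-squared divergence of the mixture over level-$J$ signs from $(w_0Q)^{\otimes N}$ is

$$E\big(1+\sigma^2\langle\Pi(\Pi\zeta/w_0),\zeta'\rangle\big)^N-1 .$$

Given $\zeta$, the inner product is a sum of independent signs whose squared coefficients total at most $4/K^2$. The divergence is thus at most

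$$\exp(2N^2\sigma^4/K^2)-1\le\exp(J^{-4})-1 .$$

Averaging over the other signs shows that the expected distance in (i) tends to zero. Markov's inequality proves (i).

For (ii), Taylor's formula gives

$$I_f(P_i^s)=\tfrac12f''(1)\|\Pi g_i^s\|^2+O(a^3),$$

and $a^3=o(\sigma^2)$. Direct calculation gives

$$E\|\Pi g_i^s\|^2=\sigma^2\sum_{j=J/2}^{J-1+s}(1-2^{-j})^2 .$$

The operator $\sum_{c\text{ of level }j}1_c\otimes1_c$ has Frobenius norm $2^{-j}$. Hence

$$\operatorname{Var}\|\Pi g_i^s\|^2\le2\sigma^4\Big(\sum_{j\ge J/2}2^{-j}\Big)^2=8\sigma^4/K .$$

Set $I_s=\frac12f''(1)E\|\Pi g_i^s\|^2$, so that $I_1-I_0=\frac12D(1-1/K)^2$. By Chebyshev's inequality, the expected fraction of indices violating the bound in (ii) tends to zero. Markov's inequality completes the proof. ∎

We now take $J_1$ large and fix, for every $m$, signs satisfying Lemmas 3 and 4.

### Proof of Theorem 1

**Lower bound.** Given an estimator, guess $s$ by comparing it with $(I_0+I_1)/2$. By Lemma 4(i), the guess is wrong with probability at least $0.45$ under one of the two mixtures. By (ii), the estimation error under that mixture is at least $0.1D$ with probability at least $0.35$. Since $N\asymp K^{3/2}J^6$, the minimax error is at least

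$$c\sigma^2=cK^{-1/2}J^{-8}\ge c'N^{-1/3}(\log N)^{-6}.$$

There is one such $N$ for each $m$, which proves (b).

**Upper bound.** Fix $s$ and let $w=1+\Pi g$, with $g=\sum_mg_m\in G^s$ and arbitrary marginals. Here $g_m$ denotes the component in $G_m^s$. If $n<a_1^{-4}$, the estimate zero has error $O(a_1^2)=O(n^{-1/2})$.

If $K_m^5<n<a_{m+1}^{-4}$, apply Lemma 1 to all level-$J_m$ functions with values in $n^{-1}\mathbb Z\cap[-1,1]$. This gives

$$E\|\hat w-w\|^2\le C\big(a_{m+1}^2+K_m^2\log n/n\big)\le Cn^{-1/2},$$

and (1) with $\Phi=f$ proves the claim. It remains to treat the range (4), which we do in four steps.

*Step 1: the coarse ratio.* Let $E_\ell$ denote $Q$-averaging on level-$\ell$ squares, with value zero on null squares. Data rounded to level $\ell$ have ratio $E_\ell w$. Apply Lemma 1 to the rounded data, with all $W_n$-valued level-$\ell$ functions as candidates, and round the output to $W_n$. We obtain a level-$\ell$ function $v$ with $E\|v-E_\ell w\|^2\le CJ^2/n$.

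Write

$$r=w-v=h+e,\qquad h=(\mathrm{Id}-E_\ell)\Pi g_m .$$

Components with index below $m$ are level-$\ell$ functions, and those with index above $m$ are controlled by (2). Therefore

$$h\in G_m^s+V,\qquad|h|\le8a,\qquad|e|\le C,\qquad E\|e\|^2\le CJ^2/n. \tag{5}$$

With $\kappa=f''(v)$ and $\Phi(z,u)=f(u)-\frac12\kappa(z)(u-v(z))^2$, we have

$$I_f(P)=\int\Phi(z,w)\,dQ+\frac12\int\kappa r^2\,dQ. \tag{6}$$

*Step 2: the first term of (6).* Put $q=\lfloor a\sqrt{n/K}\rfloor$. If $q\ge1$, sample $q$ of the functions $\pm g_i^s$ independently, using a convex representation of $g_m$ as their distribution. Their average has mean squared distance at most $a^2/q$ from $g_m$, whatever $Q$ is. This is Maurey's argument [11].

Use all such averages, added to the level-$\ell$ functions with values in $n^{-1}\mathbb Z\cap[-1,1]$, as candidates in Lemma 1. When $q=0$, use zero in place of the averages. The logarithm of the number of candidates is $O(qK+J^2)$, so

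$$E\|\hat w-w\|^2\le C\big(a\sqrt{K/n}+J^2/n\big).$$

Truncate $\hat w$ to $[v-8a,v+8a]$ and call the result $\check w$. It remains in $W$, and (5) gives

$$|w-\check w|\le\min\{|w-\hat w|,16a\}+|e| .$$

Between $w$ and $\check w$ we have $|\partial_u^2\Phi|=|f''(u)-f''(v)|\le C(a+|e|)$. By (1), the one-step estimate at $\check w$ has expected error at most

$$Cn^{-1/2}+C\,E\big[a\|\hat w-w\|^2+a^2\|e\|+\|e\|^2\big]\le Cn^{-1/2}.$$

Here we used $a^2\sqrt K\le1$.

*Step 3: the marginal weights.* Form add-one histograms $\hat\mu,\hat\nu$ from independent batches, and put $\hat Q=\hat\mu\times\hat\nu$. In the rest of the proof, $c$ ranges over level-$J$ squares. Define

$$\chi^2=\sum_c\frac{(Q(c)-\hat Q(c))^2}{\hat Q(c)} .$$

A binomial count with parameters $n,p$ satisfies $E(N_j+1)^{-1}\le((n+1)p)^{-1}$. Since $1+\chi^2$ factorizes over the two marginals,

$$E\chi^2\le(1+K/n)^2-1\le3K/n. \tag{7}$$

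With probability at least $1-2/n$, we also have

$$Q(c)\le CJ^2\hat Q(c)\quad\text{for every }c. \tag{8}$$

Indeed, for an interval with $np\le48J$, the added count already bounds the ratio of true to estimated mass by $CJ$. Every other interval has count at least $np/2$, except with probability at most $e^{-6J}$. A union bound and $n\le K^5$ prove (8).

We truncate the final MI estimate to $[0,\max_W|f|]$, so failure of (8) costs $O(1/n)$. The bounds below are on the event (8).

*Step 4: the second term of (6).* Let $\omega=\kappa\hat Q\in\Omega_n$, and take $A$ from Lemma 2. Using $Z_j\sim P$ and $Z_j'\sim Q$, form two independent copies $\hat r_1,\hat r_2$ of

$$\hat r(c)=\frac1{n\hat Q(c)}\sum_{j=1}^n\big[1_c(Z_j)-v(Z_j')1_c(Z_j')\big].$$

Our estimate of $\int\kappa r^2dQ$ is

$$\hat S=\langle\hat r_1,A\hat r_2\rangle_\omega .$$

Conditionally on the earlier batches, $\hat r$ has mean $\tilde r(c)=\hat Q(c)^{-1}\int_cr\,dQ$. By (5) and (8),

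$$\|\tilde r-h\|_\omega\le\delta:=8a\chi+CJ\|e\| .$$

Equations (5) and (7) give $E\delta^2\le Ca^2K/n$, because $a^2K\ge J^4$.

The conditional mean of $\hat S$ is $\langle\tilde r,A\tilde r\rangle_\omega$. We compare it with the target through the inequalities

$$\begin{aligned}
|\langle\tilde r,A\tilde r\rangle_\omega-\langle h,Ah\rangle_\omega|&\le6J^2(16a\delta+\delta^2),\\
|\langle h,Ah\rangle_\omega-\|h\|_\omega^2|&\le Cn^{-1/2},\\
\Big|\|h\|_\omega^2-\int\kappa h^2dQ\Big|&\le64a^2\chi,\\
\Big|\int\kappa(h^2-r^2)\,dQ\Big|&\le16a\|e\|+\|e\|^2 .
\end{aligned}$$

The second is Lemma 3. Since $a^2\sqrt K=J^{-6}$ and $K\le n$, each right side has expectation $O(n^{-1/2})$.

Let $\Sigma$ be the conditional covariance operator of $\hat r$ on $L_2(\omega)$. For every level-$J$ function $\varphi$, (8) gives

$$\operatorname{Var}\langle\varphi,\hat r\rangle_\omega\le\frac Cn\int\kappa^2\varphi^2dQ\le\frac{CJ^2}n\|\varphi\|_\omega^2 .$$

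Also, $\operatorname{rank}A\le4nJ^{-8}$ by (4). The conditional variance of $\hat S$ is therefore

$$2\langle A\tilde r,\Sigma A\tilde r\rangle_\omega+\operatorname{tr}(A\Sigma A\Sigma)\le\frac{CJ^6(a+\delta)^2}n+\frac Cn .$$

Its expectation is $O(1/n)$. Adding $\hat S/2$ to the estimate from Step 2 proves (a). ∎

### Proof of Theorem 2

We first bound the size of a model on which MI can be estimated.

**Lemma 5.** *Let $G$ be one of the models in Theorem 2, and put $\gamma=4/\alpha-4$. For all marginals and all $\varepsilon>0$, the set $\Pi G$ has an $\varepsilon$-cover in $L_2(Q)$ of size at most $\exp(C\varepsilon^{-\gamma})$.*

*Proof.* It suffices to cover $\Theta=\Pi G/(8B)$ for $\varepsilon\le1$. Each $\theta\in\Theta$ satisfies $|\theta|\le1/2$ and gives a law $(1+\theta)Q\in\mathcal P(G)$ with $I_f\ge c\|\theta\|^2$. Thresholding an MI estimator therefore tests $\theta=0$ against $\|\theta\|\ge\varepsilon$, with both error probabilities at most $0.1$, from $n_\varepsilon=\lceil C\varepsilon^{-2/\alpha}\rceil$ observations.

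Let $\phi$ equal $2$ when this test rejects and $1$ otherwise. Let $\phi_j$ be its average over the last $n_\varepsilon-j$ observations under $Q$, and define

$$u_j(z)=\frac{\phi_j(Z_1,\dots,Z_{j-1},z)}{\phi_{j-1}(Z_1,\dots,Z_{j-1})}-1 .$$

Then $\int u_jdQ=0$ and $-1/2\le u_j\le1$. If the data have law $(1+\theta)Q$ with $\|\theta\|\ge\varepsilon$, telescoping gives

$$\sum_jE\int(1+\theta)\log(1+u_j)\,dQ\ge0.9\log2-\log1.1\ge\tfrac12 .$$

Since $\log(1+u)\le u-u^2/4$ on this range, each integral is at most $\langle\theta,u_j\rangle-\|u_j\|^2/8$. Taking $u=u_j$ for a uniformly random $j$, we obtain

$$E\|\theta-u/4\|^2\le\|\theta\|^2-\frac1{4n_\varepsilon}. \tag{9}$$

Now let $S\subset\Theta$ be finite, with pairwise distances exceeding $4\varepsilon$, and contained in a ball of radius $8\varepsilon$ about $v_0\in\Theta$. Suppose that the unknown $\theta$ lies in $S$.

Given $v_j$, mix fresh observations equally with draws from $(1-v_j)Q$. The mixture has density $1+(\theta-v_j)/2$, and $(\theta-v_j)/2\in\Theta$. Compute $u$ from $n_\varepsilon$ such draws, and let $v_{j+1}$ be the projection of $v_j+u/2$ onto $\operatorname{conv}(S\cup\{v_0\})$.

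By (9), $\|\theta-v_j\|^2$ decreases in conditional expectation by at least $1/n_\varepsilon$ while $\|\theta-v_j\|\ge2\varepsilon$. The first time that this distance falls below $2\varepsilon$ thus has mean at most $64n_\varepsilon\varepsilon^2$. Each $v_j$ is that close to at most one member of $S$. Hence $H=\lceil128n_\varepsilon\varepsilon^2\rceil$ rounds produce a list of at most $H+1$ members that contains $\theta$ with probability at least $1/2$.

Each observation has Kullback–Leibler divergence at most $128\varepsilon^2$ from $(1+v_0)Q$. Fano's inequality for lists gives

$$\tfrac12\log\frac{|S|}{H+1}\le128Hn_\varepsilon\varepsilon^2+\log2 .$$

Thus $\log|S|\le C\varepsilon^{-\gamma}$. This bounds the increase in the logarithm of the covering number when the radius passes from $8\varepsilon$ to $4\varepsilon$. Summation over dyadic radii proves the lemma. ∎

To construct a cover without knowing the marginals, we use Theorem 11.2 of [12]. For a uniformly bounded class $\mathcal F$, it gives

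$$\Pr\{\exists F\in\mathcal F:\|F\|_\pi>2\|F\|_{\hat\pi}+\varepsilon\}\le3\,\mathcal N(c\varepsilon)\,e^{-cn\varepsilon^2}. \tag{10}$$

Here $\hat\pi$ is the empirical measure of $n$ draws from $\pi$, and $\mathcal N$ bounds the $L_2$ covering numbers under all empirical measures on $2n$ points.

Let $\pi_X,\pi_Y$ be any laws of pairs $(x,x')$ and $(y,y')$. Then

$$\|\Delta g\|_{\pi_X\times\pi_Y}\le4\|\Pi g\|,$$

where the right side uses the average of the two marginals of $\pi_X$ as $\mu$, and similarly for $\nu$. By Lemma 5, $\Delta(2G_l)$ therefore has covering numbers at most $\exp(C\varepsilon^{-\gamma})$ under every such product.

Take $\pi_X=\mu\times\mu$ and $\pi_Y=\nu\times\nu$, with independent empirical versions. Apply (10) first to the functions $(x,x')\mapsto\|\Delta g(x,x';\cdot)\|_{\pi_Y}$. Conditionally on $\hat\pi_X$, apply it next to $(y,y')\mapsto\|\Delta g(\cdot;y,y')\|_{\hat\pi_X}$. Both classes inherit the covering bound by the reverse triangle inequality.

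If $\varepsilon$ is a sufficiently large multiple of $n^{-1/(2+\gamma)}$, then with probability $1-O(1/n)$,

$$2\|\Pi g\|\le4\|\Delta g\|_{\hat\pi_X\times\hat\pi_Y}+3\varepsilon\qquad\text{for all }g\in2G_l. \tag{11}$$

We need this event only for a model containing the true law.

Let $\mathcal T_l\subset G_l$ be an $\varepsilon$-cover in the empirical seminorm of (11), of size at most $\exp(C\varepsilon^{-\gamma})$. On that event, $\bigcup_l\mathcal T_l$ contains a function $g$ with $\|\Pi(g-w)\|\le4\varepsilon$. Lemma 1 now gives

$$E\|\hat w-w\|^2\le C\big(n^{-2/(2+\gamma)}+\log L/n\big).$$

Since $2/(2+\gamma)=\alpha/(2-\alpha)$, equation (1) with $\Phi=f$ completes the proof. ∎

### Relation to existing methods

**Adaptive functional estimation.** The positive results [5-8] concern particular families, such as Sobolev, Besov and $\ell_p$ classes, and do not cover arbitrary convex models. For linear functionals, Cai and Low [13] describe the cost of adaptation between convex classes by a between-class modulus of continuity. Balakrishnan, Kennedy and Wasserman [14] show that first-order estimators are optimal when only the accuracy of a pilot estimate is known. In Theorem 1, both candidate models are fully specified and only one bit is missing.

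**Sources of the techniques.** Expansion around a pilot estimate follows [3,4]. Lemma 3 uses the norm-preservation idea of Johnson and Lindenstrauss [15]. Lemma 4 combines soft covering [16] with Ingster's mixture calculation [17]. A relation between testing and estimation like that used in Lemma 5 was observed by Gerber and Polyanskiy [18]. Jia and Polyanskiy [19] proved it, up to logarithms, for orthosymmetric convex Gaussian models. Our proof of that auxiliary lemma combines the hybrid argument [20] with boosting. Empirical covers on product grids are also used in [21].

**k-nearest neighbor method.** For observation $i$, find its $k$ nearest neighbors in the maximum norm. Let $n_x(i)$ count the observations whose horizontal distance from it is at most the largest horizontal distance of these neighbors, and define $n_y(i)$ similarly. With $\psi$ the digamma function, the estimator of [2] considered in [1] is

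$$\hat I_k=\psi(k)+\psi(n)-\frac1k-\frac1n\sum_i\big[\psi(n_x(i))+\psi(n_y(i))\big].$$

Its bias has recently been studied in [22]. We need only its limit when $k$ is proportional to $n$.

*Proof of Theorem 3.* Fix $P\in\mathcal U$ and $0<\beta<1$. Let $S_\beta(z)$ be the square centered at $z$, intersected with the domain, that has $P$-mass $\beta$. Take $k=\lfloor\beta n\rfloor$. By the uniform law of large numbers for rectangles and $w\ge1/2$, the fractions $n_x(i)/n$ and $n_y(i)/n$ uniformly approach the side lengths of $S_\beta(Z_i)$. The estimator is bounded, since both counts lie between $k$ and $n$. It therefore converges in mean to

$$I_\beta(P)=\int\log\frac{\beta}{\operatorname{area}S_\beta(z)}\,dP(z).$$

We first find $P$ with $I_\beta(P)>I(P)$. Let $P_t$ have density $1+t\theta$, where $\theta=\Pi\theta$ is a dyadic step function. Then $I(P_t)=O(t^2)$, while

$$I_\beta(P_t)=t\int\theta\,p+o(t),\qquad p(z')=\beta^{-1}\operatorname{area}\{z:z'\in S_\beta(z)\},$$

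with the squares in $p$ computed under the uniform law.

Fix a small $\beta$. The half-side $\rho(z)$ has coordinatewise Lipschitz constants below one. Hence $\{z:\|z-z'\|_\infty=\rho(z)\}$ is null for every $z'$, and $p$ is continuous. At the center of the domain, $p=1$.

For the boundary values, measure lengths in units of $\sqrt\beta$. Near a side, $2\rho(x+\rho)=1$, so at its midpoint

$$p=\int_0^{1/2}\big(\sqrt{x^2+2}-x\big)\,dx=\tfrac14+\tfrac12\log2 .$$

Near a corner, $(x+\rho)(y+\rho)=1$, so at the corner

$$p=2\operatorname{area}\{0\le y\le x:\ 2x(x+y)\le1\}=\tfrac12\log2 .$$

It follows that $\Delta p(0,\frac12;0,\frac12)=(1-\log2)/2\ne0$, and thus $\Pi p\ne0$. Choose $\theta$ with $\int\theta p>0$. For small $t>0$, the law $P=P_t$ has density in $[3/4,5/4]$ and an arbitrarily small positive gap $\delta=I_\beta(P)-I(P)$. Bounded convergence also gives a $\beta'>0$ with $|I_{\beta'}(P)-I(P)|\le\delta/4$.

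On each square of a fine dyadic grid, add to the density a $2\times2$ checkerboard of height $h$ with an independent random sign. The marginals remain uniform. The resulting MI depends only on $h$, is continuous in $h$, and exceeds $I(P)$ by at least $ch^2$. Since $\delta$ is small, some $h\le1/4$ makes it exactly $I_\beta(P)$.

Unless two observations share a grid square, the mixture over signs has the same sampling law as $P$. For a sufficiently fine grid, its total variation distance from $P^{\otimes n}$ is therefore $o(1)$.

For any estimator, the error under $P$ and the average error under the perturbed laws thus sum to at least $\delta-o(1)$. Using $k=\lfloor\beta'n\rfloor$ for $P$ and $k=\lfloor\beta n\rfloor$ for the perturbed laws gives a sum of at most $\delta/4+o(1)$. The theorem follows with $c=\delta/4$. ∎
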